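# Shadows of the Feasible Region Determine the Sample Complexity of Linear Predict-then-Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the predict-then-optimize framework, a model predicts the cost vector of an optimization problem and is judged by the cost of the resulting decision. For a linear model with $k$ parameters, a polytope with $N$ extreme points, and $n$ samples, the known bounds on the excess risk are of order $\sqrt{k\log N/n}$ from above and $\sqrt{k/n}$ from below. In combinatorial optimization this gap is polynomial in the size of the problem. We close it, up to logarithmic factors, for every individual 0/1 polytope.

The minimax rate is $\tilde\Theta(\sqrt{ks/n})$, where the *shadow exponent* $s$ is the smallest number such that every projection of the polytope to $j\le k$ dimensions has at most $2^{js}$ faces. If arbitrary bounded objectives are allowed, the same rate holds for every polytope. The main step is a new bound on the number of faces of a Minkowski sum in terms of projections of the individual summands. Finally, we show that almost every 0/1 polytope has a logarithmic shadow exponent.

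## 1. Introduction

Many decisions are made by predicting unknown costs from features and passing the predictions to a solver. A routing system, for example, predicts travel times and then computes a shortest path. The Smart Predict-then-Optimize (SPO) loss of Elmachtoub and Grigas (2022) scores a prediction by the excess cost of the decision it induces. The basic statistical question is how much data is needed to compete with the best model in a class, and how this amount depends on the optimization problem.

El Balghiti, Elmachtoub, Grigas, and Tewari (2023) gave a general upper bound by viewing each extreme point of the feasible region $S$ as a class label. For a linear model with $k$ parameters, their bound shows that $\tilde O(k\log N/\epsilon^2)$ samples suffice for excess risk $\epsilon$, where $N$ is the number of extreme points. The factor $\log N$ can be as large as the number of decision variables, and it ignores the structure of $S$. In this work we determine what should replace it.

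The answer comes from parametric optimization. Let the cost vector range over a $j$-dimensional subspace, and count the distinct optimal faces of $S$. Let $\phi_j(S)$ be the largest possible count, which is also the largest number of faces of a *shadow* (a linear image) of $S$ in $\mathbb R^j$. Define

$$s_k(S):=\max_{1\le j\le k}\frac{\log\phi_j(S)}{j}.$$

For every 0/1 polytope, we prove that the sample complexity of $k$-parameter linear models is $\tilde\Theta(k\,s_k(S)/\epsilon^2)$ (Theorem 1). Empirical risk minimization attains the upper bound, and the lower bound applies to every learning algorithm.

The difficulty is that $s_k(S)$ describes one instance of the optimization problem, while generalization concerns $n$ instances that share their parameters. Their joint decisions are described by the faces of a Minkowski sum of $n$ shadows. Each summand can have about $2^{ks}$ vertices, where $s=s_k(S)$, so bounds based on vertex counts give an exponent of order $k^2s$. We reduce this to $\tilde O(ks)$ (Theorem 2 and Corollary 1). The key idea is to reveal the summands in an order in which the $m$-th one is left with only $k/m$ degrees of freedom. The same argument gives a distribution-dependent bound that needs no margin (Corollary 2). For the lower bound, we show that a face of a shadow can be identified from the decisions on a few perturbed copies of one instance (Theorem 3).

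The characterization separates problems that have the same number of extreme points. On $v$ nodes, shortest paths in the complete acyclic network and source–sink cuts in the complete directed network both have $N=2^{v-2}$. The first problem needs $\tilde\Theta(k/\epsilon^2)$ samples, while for $k\ge2$ the second needs $\tilde\Theta(kv/\epsilon^2)$. We also show that almost all 0/1 polytopes behave like the first (Theorem 4).

### 1.1. Relation to Previous Work

Hu, Kallus, and Mao (2022) removed a factor $\sqrt{\log n}$ from the bound of El Balghiti et al. (2023). They also proved a lower bound in terms of the Natarajan dimension, which is at most $k$ for linear classes (Daniely and Shalev-Shwartz 2014). This leaves a gap of $\log N$ in the sample complexity. Better upper bounds are known under additional structure, such as few boundary hyperplanes in parameter space (Balcan et al. 2021), small integer features (Elizalde and Woods 2007), or a low-dimensional decision-sufficient subspace (Ye, Amin, and Ozdaglar 2026). These are sufficient conditions, and they do not determine the rate for an arbitrary given polytope.

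Shadows have been studied as a measure of computational cost by Gusfield (1980), Carstensen (1983), Mulmuley (1999), and Hrubeš and Yehudayoff (2021). Michini and Wang (2026) review the case of several parameters. Existing bounds on the faces of Minkowski sums use the edge directions of the summands (Gritzmann and Sturmfels 1993) or their vertex numbers (Weibel 2012, Adiprasito and Sanyal 2016). We borrow two standard devices from this literature: moving the summands into general position (Fukuda and Weibel 2010), and charging a cell to one of its corners (Clarkson and Shor 1989, Weibel 2012).

## 2. Predict-then-Optimize Framework

The feasible region is a polytope $S\subseteq\mathbb R^d$ with a set $\mathfrak S$ of $N\ge2$ extreme points. It is a *0/1 polytope* if $\mathfrak S\subseteq\{0,1\}^d$. An oracle returns an extreme point $w^*(c)\in\arg\min_{w\in S}c^Tw$. We assume that ties are broken consistently, meaning that $w^*(c)$ depends only on the optimal face. The SPO loss is

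$$\ell_{\rm SPO}(\hat c,c):=c^Tw^*(\hat c)-c^Tw^*(c).$$

We normalize the realized costs so that $\max_{w\in S}c^Tw-\min_{w\in S}c^Tw\le1$. The loss then lies in $[0,1]$.

A *linear class of dimension $k$* consists of the models $x\mapsto X(x)\theta$ with $\theta\in\mathbb R^k$, where $X(x)\in\mathbb R^{d\times k}$ is a fixed function of the features. The most general such class takes the matrix itself as the feature:

$$\mathcal H_k:=\{X\mapsto X\theta:\theta\in\mathbb R^k\}.$$

**Example 1 (Shared Weights).** Each road segment has $k$ features, and one linear regression predicts all travel times. This is the class $\mathcal H_k$.

**Example 2 (Separate Weights).** The class $\mathcal H_{\rm lin}:=\{x\mapsto Bx:B\in\mathbb R^{d\times p}\}$ is a linear class of dimension $dp$.

A learner receives $n$ independent samples from a distribution $\mathcal D$ of pairs $(x,c)$. It returns a policy $\hat w$ that maps features to $S$ and need not come from the class. The minimax excess risk is

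$$\mathcal E_n(S,\mathcal H):=\inf_{\hat w}\sup_{\mathcal D}\Big\{\mathbb E[c^T\hat w(x)-c^Tw^*(c)]-\inf_{f\in\mathcal H}\mathbb E[\ell_{\rm SPO}(f(x),c)]\Big\}.$$

We also consider *general objectives*. Here a sample is a pair $(x,g)$, where $g:\mathfrak S\to[0,1]$ is arbitrary. A model incurs the loss $g(w^*(f(x)))$, and a learner's policy selects a possibly random extreme point. We write $\mathcal E_n^{\rm gen}(S,\mathcal H)$ for the resulting minimax excess risk.

### 2.1. Other Notation

We write $\log$ for the base-2 logarithm and set $\lambda:=\log(2k)$. For a polytope $P$, the face *exposed* by $c$ is $F_P(c):=\arg\min_{w\in P}c^Tw$. The linear space parallel to the affine hull of $P$ is $L(P)$. Faces are nonempty and include $P$ itself, and a *flag* is a maximal chain of faces. The numbers of faces and flags are $\phi(P)$ and $\operatorname{fl}(P)$. We use four standard facts (see, e.g., Ziegler 1995).

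- **(F1)** If $G=F_P(c)$, then $F_P(c+\epsilon u)=F_G(u)$ for all sufficiently small $\epsilon>0$.
- **(F2)** We have $F_{A^TP}(\theta)=A^TF_P(A\theta)$. The faces of $A^TP$ correspond bijectively, preserving inclusion, to the faces of $P$ exposed by vectors in the range of $A$.
- **(F3)** The faces of $Q_1+\dots+Q_n$ are the sums $\sum_iF_{Q_i}(\theta)$, and each face determines its summands.
- **(F4)** Any $H$ affine functions on $\mathbb R^j$ have at most $(2H+1)^j$ sign patterns in $\{-,0,+\}^H$.

The empirical Rademacher complexity is

$$\hat{\mathfrak R}^n_{\rm SPO}(\mathcal H):=\mathbb E_\sigma\Big[\sup_{f\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i\,\ell_{\rm SPO}(f(x_i),c_i)\Big],$$

where the $\sigma_i$ are independent uniform signs. Its expectation is $\mathfrak R^n_{\rm SPO}(\mathcal H)$. With probability at least $1-\delta$, the risk of every $f\in\mathcal H$ exceeds its empirical risk by at most $2\mathfrak R^n_{\rm SPO}(\mathcal H)+\sqrt{\ln(1/\delta)/(2n)}$. Moreover, an empirical risk minimizer has expected excess risk at most $2\mathfrak R^n_{\rm SPO}(\mathcal H)$. Both statements hold for any loss in $[0,1]$ (Bartlett and Mendelson 2002, Mohri, Rostamizadeh, and Talwalkar 2018).

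### 2.2. The Shadow Exponent and the Main Result

**Definition 1 (Shadow Exponent).** Let $\phi_j(S):=\max_{X\in\mathbb R^{d\times j}}\phi(X^TS)$. The *shadow exponent* of $S$ is $s_k(S):=\max_{1\le j\le k}j^{-1}\log\phi_j(S)$.

A proper face of a polytope in $\mathbb R^j$ is determined by at most $j$ of its vertices, and $\phi_1(S)=3$. Hence $1<s_k(S)\le\log(N+1)$. The exponent does not change once $k\ge\dim S$.

**Theorem 1.** *There are absolute constants $C,c_0>0$ such that the following hold for every polytope $S$ and all $k,n\ge1$, with $s=s_k(S)$.*

*(a) For every linear class $\mathcal H$ of dimension $k$ and every sample,*

$$\hat{\mathfrak R}^n_{\rm SPO}(\mathcal H)\le C\log(2k)\sqrt{\frac{ks}{n}}.$$

*Both $\mathcal E_n(S,\mathcal H)$ and $\mathcal E^{\rm gen}_n(S,\mathcal H)$ are at most twice the right-hand side.*

*(b) If $S$ is a 0/1 polytope, then*

$$\mathcal E_n(S,\mathcal H_k)\ge c_0\min\Big\{1,\sqrt{\frac{ks}{n\log(2dk)}}\Big\}.$$

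*(c) For general objectives and any polytope $S$,*

$$\mathcal E^{\rm gen}_n(S,\mathcal H_k)\ge c_0\min\Big\{1,\sqrt{\frac{ks}{n\log(2ks)}}\Big\}.$$

Section 3 establishes part (a), and Section 4 establishes parts (b) and (c).

**Remark 1.** Planar shadows alone would not suffice. Chazelle, Edelsbrunner, and Guibas (1989) construct three-dimensional polytopes whose planar shadows all have $O(\log N/\log\log N)$ vertices. These have $s_2=O(\log\log N)$ but $s_3\ge\frac13\log N$.

**Remark 2.** Part (b) needs some assumption on $S$. A polygon has $s_2\ge\frac12\log N$. However, the predictions with SPO loss below a given threshold form a planar sector, so the loss class has pseudo-dimension $O(k)$.

## 3. Generalization Bounds Based on Minkowski Sums

Let $\Pi_k(n)$ be the maximum, over $X_1,\dots,X_n\in\mathbb R^{d\times k}$, of the number of decision tuples $(w^*(X_1\theta),\dots,w^*(X_n\theta))$ with $\theta\in\mathbb R^k$. By (F2), (F3), and consistent tie-breaking, the number of these tuples is at most

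$$\phi(X_1^TS+\dots+X_n^TS).\tag{1}$$

Our task is therefore to count the faces of a Minkowski sum.

### 3.1. Translated Cost Vectors

Call vectors $b_i$ *generic* for polytopes $P_i\subseteq\mathbb R^k$ if the following holds. Whenever faces $G_i$ of $P_i$ and a vector $\theta$ satisfy $\theta+b_i\perp L(G_i)$ for all $i$, the spaces $L(G_i)$ are linearly independent. This applies in particular to the faces $G_i=F_{P_i}(\theta+b_i)$. If $(b_i)$ is generic, then so is $(-b_i)$.

**Lemma 1.** *Almost every tuple $(b_i)$ is generic.*

*Proof.* For each tuple of faces with dependent spaces, fix $u_i\in L(G_i)$, not all zero, with $\sum_iu_i=0$. The conditions $\theta+b_i\perp L(G_i)$ force $\sum_iu_i^Tb_i=0$. It suffices to avoid these finitely many hyperplanes. ∎

**Lemma 2.** *For any polytopes $P_i$ and any vectors $b_i$ and $\theta$, there is $\theta'$ such that the faces $G_i:=F_{P_i}(\theta'+b_i)$ satisfy*

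$$G_i\supseteq F_{P_i}(\theta+b_i)\ \text{ for all } i,\qquad \sum_iL(G_i)=\sum_iL(P_i).$$

*Proof.* Among all $\theta'$ satisfying the inclusions, choose one that maximizes $\sum_i\dim G_i$. If the equality fails, take a nonzero $u\in\sum_iL(P_i)$ orthogonal to every $L(G_i)$. The function $u^Tw$ is constant on every $G_i$ and nonconstant on some $P_i$. After changing the sign of $u$ if necessary, some vertex of this $P_i$ has a smaller value than $G_i$.

Now move along $\theta'+\tau u$. There is a first $\tau>0$ at which a vertex outside some $G_i$ ties with $G_i$. At this point every optimal face contains the corresponding $G_i$, and one is strictly larger. This contradicts maximality. ∎

### 3.2. Faces of a Minkowski Sum

We state the bound for independent random polytopes, which includes the deterministic case.

**Theorem 2.** *Let $Q_1,\dots,Q_n\subseteq\mathbb R^k$ be independent random polytopes. Suppose that $\mathbb E[\operatorname{fl}(A^TQ_i)]\le2^{jt}$ for every $i$, every $1\le j\le k$, and every fixed $A\in\mathbb R^{k\times j}$. Then*

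$$\mathbb E[\phi(Q_1+\dots+Q_n)]\le n^k\,2^{k\lambda(2t+9\lambda)}.$$

*Proof.* We assume $n\ge k$ and prove the bound with $8\lambda$ in place of $9\lambda$. The case $n<k$ follows by adding singletons, since $k^k\le2^{k\lambda^2}$.

Let $Q_0$ be a fixed $k$-dimensional simplex. Let $b_0,\dots,b_n$ be independent standard Gaussian vectors, independent of the polytopes. They are almost surely generic by Lemma 1. Write $F_i(\theta):=F_{Q_i}(\theta+b_i)$.

*Step 1: Reduction to the translated problem.* We claim that $\phi(\sum_{i\ge1}Q_i)$ is at most the number of tuples

$$(F_1(\theta),\dots,F_n(\theta)),\qquad\theta\in\mathbb R^k.\tag{2}$$

Let $G=\sum_iG_i$ be a face of the sum, exposed by $\theta_G$. Lemma 2, applied to the $G_i$, gives $\eta$ such that the faces $G_i':=F_{G_i}(\eta+b_i)$ satisfy $\sum_iL(G_i')=L(G)$. By (F1), $G_i'=F_i(M\theta_G+\eta)$ for large $M$. Thus $(G'_i)$ is one of the tuples (2). It determines $G$, because $G$ is the intersection of $\sum_{i\ge1}Q_i$ with the affine hull of $\sum_iG_i'$. This proves the claim.

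*Step 2: Removing the summands one at a time.* Fix a tuple (2), attained at a point that we call $\theta_{k+1}$. Apply Lemma 2 to $Q_0,\dots,Q_n$. Since $Q_0$ is full-dimensional and the $b_i$ are generic, we obtain $\theta_k$ with

$$F_i(\theta_k)\supseteq F_i(\theta_{k+1})\ \text{ for all } i,\qquad\sum_{i=0}^n\dim F_i(\theta_k)=k.$$

Choose a set $T_k\subseteq\{1,\dots,n\}$ of size $k$ that contains every $i\ge1$ with $\dim F_i(\theta_k)>0$.

For $m=k,\dots,1$, suppose that we have a set $T_m$ of size $m$ and a point $\theta_m$ with

$$\bigoplus_{i\in T_m\cup\{0\}}L(F_i(\theta_m))=\mathbb R^k.\tag{3}$$

Some $i_m\in T_m$ then has $\dim F_{i_m}(\theta_m)\le k/m$. Set $T_{m-1}:=T_m\setminus\{i_m\}$. Apply Lemma 2 to the polytopes indexed by $T_{m-1}\cup\{0\}$, starting from $\theta_m$. This gives $\theta_{m-1}$ satisfying (3) for $m-1$, with $F_i(\theta_{m-1})\supseteq F_i(\theta_m)$ for all $i\in T_{m-1}\cup\{0\}$.

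Set $i_0:=0$, so that $T_m\cup\{0\}=\{i_0,\dots,i_m\}$. For $0\le m\le k$ we have obtained a chain of faces of $Q_{i_m}$,

$$\Gamma_m:\quad F_{i_m}(\theta_m)\supseteq F_{i_m}(\theta_{m+1})\supseteq\dots\supseteq F_{i_m}(\theta_{k+1}).$$

The *record* of the tuple consists of the indices $i_1,\dots,i_k$ and the chains $\Gamma_0,\dots,\Gamma_k$.

The record determines the tuple. For $i=i_m$, the face $F_i(\theta_{k+1})$ is the last member of $\Gamma_m$. By (3), the point $\theta_k$ is the unique solution of the conditions $\theta+b_{i_m}\perp L(F_{i_m}(\theta_k))$ for $0\le m\le k$. For every remaining $i$, the face $F_i(\theta_k)$ is a single vertex, so it equals $F_i(\theta_{k+1})$.

*Step 3: Each chain lies in a small shadow.* For $m\ge1$, define

$$U_m:=\{\theta:\theta+b_{i_l}\perp L(F_{i_l}(\theta_m))\text{ for all }0\le l<m\}.$$

The faces in this definition belong to $\Gamma_0,\dots,\Gamma_{m-1}$, so these earlier chains determine $U_m$. The affine space $U_m$ contains $\theta_m$, and by (3) its dimension is $r_m:=\dim F_{i_m}(\theta_m)$. The record has the following properties.

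1. The dimension of $U_m$ satisfies $0\le r_m\le k/m$.
2. If $r_m=0$, every member of $\Gamma_m$ equals $F_{i_m}(\theta)$ for the unique $\theta\in U_m$.
3. If $r_m\ge1$, every member of $\Gamma_m$ is exposed by a vector in $E_m:=\operatorname{span}(U_m+b_{i_m})$.

Only the third needs an argument. By (3), every linear function on $L(F_{i_m}(\theta_m))$ has the form $w\mapsto u^Tw$ with $u$ parallel to $U_m$. By (F1), every face of $F_{i_m}(\theta_m)$ therefore equals $F_{i_m}(\theta_m+\epsilon u)$ for such a $u$ and small $\epsilon>0$.

*Step 4: Counting.* Condition on the $b_i$ and fix distinct indices $i_1,\dots,i_k$, for which there are at most $n^k$ choices. We count all sequences of chains, of the lengths above, that have properties 1–3 and in which $\Gamma_0$ starts with $Q_0$. By (3) with $m=0$, this includes every record. There are at most $(k+2)^{k+1}\le2^{4k\lambda}$ choices of $\Gamma_0$, since it suffices to say how many members contain each vertex of $Q_0$.

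Suppose that $\Gamma_0,\dots,\Gamma_{m-1}$ are given. If $r_m=0$, there is one choice of $\Gamma_m$. Otherwise let the columns of $A$ be a basis of $E_m$, and let $j:=\dim E_m\le r_m+1\le2k/m$. By (F2), $\Gamma_m$ corresponds to a chain of faces of $A^TQ_{i_m}$. It is specified by a flag containing that chain and, for each $a=1,\dots,j$, the number of members of dimension at least $a$. So there are at most $(k+3)^j\operatorname{fl}(A^TQ_{i_m})$ choices.

The possible prefixes $(\Gamma_0,\dots,\Gamma_{m-1})$ and their spaces $E_m$ depend only on $Q_{i_1},\dots,Q_{i_{m-1}}$, which are independent of $Q_{i_m}$. Given these polytopes, each prefix has in expectation at most

$$\big((k+3)2^t\big)^{2k/m}\le2^{(2k/m)(t+2\lambda)}$$

extensions. Since $\sum_{m\le k}1/m\le\lambda$, the expected number of records is at most

$$n^k\,2^{4k\lambda+2k\lambda(t+2\lambda)}\le n^k\,2^{k\lambda(2t+8\lambda)}.\qquad∎$$

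One might hope to remove the factor $\lambda$ that comes from the harmonic sum. The next proposition, proved in Appendix A.2, shows that the leading term $k\lambda t$ is optimal up to a constant.

**Proposition 1.** *Let $k\ge2$ be a power of two. For arbitrarily large $t$, there are $k$ fixed polytopes in $\mathbb R^{k+1}$ that satisfy the hypothesis of Theorem 2 and whose sum has at least $2^{(kt\log k)/12}$ vertices.*

### 3.3. From Flags to Generalization Bounds

Theorem 2 is stated in terms of flags, whereas the shadow exponent counts faces. A bisection argument connects the two.

**Lemma 3.** *Let $s=s_k(S)$ and $j\le k$. Every shadow $Q\subseteq\mathbb R^j$ of $S$ satisfies $\operatorname{fl}(Q)\le2^{3js\lambda}$.*

*Proof.* Let $F\subset G$ be faces of $Q$ with $\dim G-\dim F=r\ge1$, and let $c$ expose $G$. Every face between $F$ and $G$ equals $F_G(u)$ for some $u$ in the $r$-dimensional space $L(G)\cap L(F)^\perp$. By (F1), it is exposed in $Q$ by $c+\epsilon u$. All these faces are thus exposed by one subspace of dimension at most $\min\{r+1,j\}$. A shadow of $Q$ is a shadow of $S$, so (F2) bounds their number by $2^{(r+1)s}\le2^{2rs}$.

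To specify a flag, first choose its vertex, in at most $2^{js}$ ways. Its largest member is $Q$. Then proceed in rounds, each time choosing the face of middle dimension in every remaining gap. The gaps have total length at most $j$, so each round offers at most $2^{2js}$ choices. At most $\lceil\log j\rceil\le\lambda$ rounds are needed. ∎

Combining (1) with Theorem 2 for $t=3s\lambda$ gives our bound on the number of decision tuples.

**Corollary 1.** *For all $n\ge1$, we have $\Pi_k(n)\le n^k\,2^{15k\,s_k(S)\lambda^2}$.*

Theorem 1(a) follows by a standard chaining argument, given in Appendix A.1. Since the summands in Theorem 2 are arbitrary, the bound also holds when the feasible region varies with the context, with $s$ the largest exponent among the regions.

The random form of Theorem 2 replaces worst-case shadows by average ones. For a distribution $\mathcal D$ with feature matrix $X$, let

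$$t(\mathcal D):=\max_{1\le j\le k}\ \sup_{A\in\mathbb R^{k\times j}}\ \frac1j\log\mathbb E\big[\operatorname{fl}(A^TX^TS)\big].$$

**Corollary 2.** *For every distribution $\mathcal D$,*

$$\mathfrak R^n_{\rm SPO}(\mathcal H_k)\le\sqrt{\frac{2k\big(\log n+2\lambda\,t(\mathcal D)+9\lambda^2\big)}{n}}.$$

*Proof.* By Massart's lemma, the empirical Rademacher complexity is at most $\sqrt{2\ln(\Phi)/n}$, where $\Phi$ is the quantity (1). Apply Jensen's inequality and Theorem 2. ∎

## 4. Matching Lower Bounds

A shadow may have far more faces than vertices, and the oracle only returns vertices. For a lower bound we must therefore turn faces into decisions.

**Theorem 3.** *For every polytope $S$, we have $\Pi_k(k^2)\ge2^{k\,s_k(S)/4}$.*

*Proof.* Let $s=s_k(S)$. Choose $j\le k$ and $X\in\mathbb R^{d\times j}$ such that $Q:=X^TS$ has $2^{js}\ge3$ faces. Let $m:=j^2$, and let $b_1,\dots,b_m\in\mathbb R^j$ be generic for $m$ copies of $Q$.

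For each face $G\ne Q$, choose a vector $\theta_G\neq0$ that exposes it. Choose $a\in\mathbb R^j$ orthogonal to none of these vectors, and rescale them so that $\sigma_G:=a^T\theta_G\in\{-1,1\}$. For a small $\epsilon>0$, define

$$X_i:=X(I+\epsilon b_ia^T),\qquad i=1,\dots,m.$$

We show that each $G\ne Q$ gives a different decision tuple on these matrices.

Fix $G$, let $r:=\dim G\le j-1$, and let $z$ be the centroid of $G$. The function

$$\eta\mapsto\sum_{i=1}^m\min_{w\in G}(\eta+\sigma_Gb_i)^T(w-z)$$

is concave, piecewise linear, and nonpositive, so it has a maximizer $\eta$. Set $G_i:=F_G(\eta+\sigma_Gb_i)$. The optimality condition gives points $w_i\in G_i$ with $\sum_iw_i=mz$. By genericity, the spaces $L(G_i)\subseteq L(G)$ are independent. Hence at most $r$ of the $G_i$ have more than one point.

We claim that no proper face of $G$ contains all the singletons among the $G_i$. This is trivial if $r=0$. Otherwise, suppose that a facet of $G$ contains them. Take an affine function $h$ that is nonnegative on $G$, vanishes on this facet, and has $h(z)=1$. The classical centroid inclusion $-(G-z)\subseteq r(G-z)$ (Schneider 2014, Section 2.3) implies that $h\le r+1$ on $G$. Therefore

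$$j^2=\sum_{i=1}^mh(w_i)\le r(r+1)<j^2,$$

which is a contradiction.

Adding a multiple of $\theta_G$ to $\eta$ does not change the $G_i$, so we may assume that $a^T\eta=0$. For $\theta:=\theta_G+\epsilon\eta$ we then have

$$X_i\theta=X\big(\theta_G+\epsilon(\eta+\sigma_Gb_i)\big).$$

By (F1) and (F2), $X^Tw^*(X_i\theta)\in G_i$ when $\epsilon$ is small. One value of $\epsilon$ works for all the finitely many $G$. By the claim, $G$ is the smallest face of $Q$ containing the $m$ points $X^Tw^*(X_i\theta)$. The decisions thus determine $G$, and there are at least $2^{js}-1\ge2^{js/2}$ decision tuples.

Finally, repeat the construction on $\lfloor k/j\rfloor\ge k/(2j)$ disjoint blocks of $j$ parameters. This uses at most $k^2$ matrices, and the numbers of tuples multiply. ∎

The next lemma is the usual lower bound for binary classification, adapted to our losses. Its proof is in Appendix B.

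**Lemma 4.** *Suppose that there are features $x_1,\dots,x_V$, not necessarily distinct, and functions $h_1,\dots,h_V:\mathfrak S\to\{0,1\}$ such that $(h_a(w^*(f(x_a))))_{a\le V}$ takes all $2^V$ values as $f$ ranges over $\mathcal H$. Then*

$$\mathcal E^{\rm gen}_n(S,\mathcal H)\ge\tfrac1{12}\min\{1,\sqrt{V/n}\}.$$

*If $S$ is a 0/1 polytope and every $h_a$ is a coordinate function, the same bound holds for $\mathcal E_n(S,\mathcal H)$.*

*Proof of Theorem 1(b) and (c).* By the Sauer–Shelah lemma, any $P$ distinct binary strings of length $M$ take all possible values on some set of $V\ge\log P/\log(M+1)$ positions.

*Part (b):* The decision tuples of Theorem 3 are binary strings of length $dk^2$. Hence Lemma 4 applies with coordinate functions and $V\ge ks/(4\log(dk^2+1))$.

*Part (c):* Keep $P=\lceil2^{ks/4}\rceil$ of the tuples. They involve at most $k^2P$ extreme points. Give these points distinct binary labels of length $\lceil\log(k^2P)\rceil$, and label the other extreme points arbitrarily. The tuples become distinct strings of length $M=k^2\lceil\log(k^2P)\rceil$, and $\log(M+1)=O(\log(2ks))$. Apply Lemma 4 with each $h_a$ a bit of the label. ∎

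## 5. Applications to Structured and Random Polytopes

By Theorem 1, the sample complexity of a combinatorial problem can be read off from one-instance face counts. In this section $\tilde\Theta$ hides powers of $\log(2dk)$, and $\epsilon$ is below a small absolute constant.

### 5.1. Structured Polytopes

The following estimates of the exponent rest on known arguments from parametric optimization.

**Example 3 (Matroids).** The optimal face is determined by the signs of the cost vector on the edge directions of $S$ (Onn and Rothblum 2004). A matroid polytope has $O(d^2)$ edge directions, so (F4) gives $s_k=O(\log d)$. The sample complexity of $\mathcal H_k$ is $\tilde\Theta(k/\epsilon^2)$.

**Example 4 (Shortest Paths).** Consider source–sink paths in a simple acyclic network with $v$ nodes, and compute all distances by repeated min-plus squaring. Given the outcomes of earlier rounds, each of the $\lceil\log v\rceil$ rounds compares at most $v^4$ pairs of linear forms in the parameters. One further round identifies the arcs on shortest paths, and hence the optimal face. By (F4), $s_k=O(\log^2v)$, so the sample complexity is again $\tilde\Theta(k/\epsilon^2)$. The corresponding bound on the number of optimal paths is due to Gusfield (1980) for one parameter, and to Chillara, Gajjar, and Raja for several (see Michini and Wang 2026, Section 2).

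**Example 5 (Minimum Cuts).** A one-parameter minimum source–sink cut problem on $v$ nodes can have $2^{\Omega(v)}$ breakpoints (Carstensen 1983, Mulmuley 1999). The polytope of source–sink cuts in the complete directed network therefore has $\phi_2=2^{\Omega(v)}$. Since $N=2^{v-2}$, we get $s_k=\Theta(v)$ for $k\ge2$. The sample complexity is $\tilde\Theta(kv/\epsilon^2)$.

### 5.2. Random Polytopes

The first two examples might suggest that a small exponent requires special structure. In fact it is typical at every density. The proof uses a rounding idea from Dyer's (2003) algorithm for counting knapsack solutions.

**Theorem 4.** *Let $d\ge2$, and let $Z$ contain each point of $\{0,1\}^d$ independently with probability $q$. With probability at least $1-2^{-d}$, either $|Z|\le1$ or $s_k(\operatorname{conv}Z)\le C\log d$ for all $k$, where $C$ is an absolute constant.*

*Proof.* For $y\in\{0,1\}^d$ and $a\in\{0,\dots,d^2+1\}^d$, define the weight of $w\in\{0,1\}^d$ as $\sum_{l:w_l\ne y_l}a_l$. Let $K$ and $K'$ be the sets of points of weight at most $d^2$ and $d^2-d$, respectively. A point of $K\setminus K'$ differs from $y$ in a coordinate with $a_l\ge d$, and flipping this coordinate gives a point of $K'$. Hence $|K|\le(d+1)|K'|$.

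There are $M=(2d^2+4)^d$ pairs $(y,a)$. Set $\Lambda:=\ln(2^dM)$ and $u:=8(d+1)\Lambda$. Call a pair *bad* if $K'\cap Z=\emptyset$ and $|K\cap Z|\ge u$. If $q|K'|\ge\Lambda$, the first event has probability at most $e^{-\Lambda}$. Otherwise $|K\cap Z|$ has mean at most $u/8$, and Chernoff's bound gives the second event probability at most $(e/8)^u\le e^{-\Lambda}$. So with probability at least $1-2^{-d}$ no pair is bad. Assume this, and assume $|Z|\ge2$.

Given a cost vector $c$, set $y_l=1$ exactly when $c_l<0$. Then $c^T(w-y)=\sum_{l:w_l\ne y_l}|c_l|$. Let $\tau$ be the minimum of this quantity over $Z$. If $\tau=0$, the signs of $c$ determine the optimal face. If $\tau>0$, set

$$a_l:=\min\{\lfloor d^2|c_l|/\tau\rfloor,\ d^2+1\}.$$

Every optimal point of $Z$ lies in $K$. For $w\in K'$, each coordinate with $w_l\ne y_l$ has $|c_l|<\tau(a_l+1)/d^2$, so $c^T(w-y)<\tau$. Thus $K'\cap Z=\emptyset$, and consequently $|K\cap Z|<u$.

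Now let $c$ range over a subspace of dimension $j$. The pair $(y,a)$ is determined by the signs of the forms $c_l$ and $\pm d^2c_l-i\tau$ for $1\le i\le d^2+1$. These are $O(d^3)$ linear forms in $j+1$ variables, so only $d^{O(j)}$ pairs occur by (F4). Given the pair, a proper face of the shadow is determined by at most $j$ points of $K\cap Z$, which leaves at most $u^j=d^{O(j)}$ possibilities. The case $\tau=0$ adds at most $(2d+1)^j$ faces. Hence $\phi_j\le d^{O(j)}$. ∎

### 5.3. Models with Separate Weights

The lower bounds of Theorem 1 concern $\mathcal H_k$, and a particular linear class may be easier to learn. For the class $\mathcal H_{\rm lin}$ of El Balghiti et al. (2023) we obtain the following bounds, proved in Appendix C.

**Corollary 3.** *Let $S$ be a 0/1 polytope of dimension $D$, and let $p\ge3$. Then*

$$\frac1{12}\min\Big\{1,\sqrt{\frac{(p-2)D}{n}}\Big\}\le\mathcal E_n(S,\mathcal H_{\rm lin})\le2C\log(2pD)\sqrt{\frac{pD\,s_D(S)}{n}}.$$

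The sample complexity of $\mathcal H_{\rm lin}$ is therefore $\tilde\Theta(pD/\epsilon^2)$ for matroids, for shortest paths, and for almost every 0/1 polytope. When the exponent is large, the two sides do not match.

## 6. Conclusions and Future Directions

For each 0/1 feasible region, the number of samples needed per parameter of a general linear model is, up to logarithmic factors and the factor $1/\epsilon^2$, the shadow exponent. Determining the sample complexity of a combinatorial problem is thus equivalent to a question in parametric optimization.

Three questions remain open. First, we do not know whether faces can be replaced by vertices in Definition 1 at only a logarithmic loss. Second, linear objectives over arbitrary polytopes call for a scale-sensitive version of the exponent, as Remark 2 shows. Third, nonlinear prediction models trace curved surfaces in the space of costs, and our argument relies on the sets $U_m$ being flat.

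## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 1(a)

We use the subsampling argument of Dudley (1978). Fix the sample and set $K:=15ks\lambda^2$. Suppose that $P\ge3$ models have loss vectors in $[0,1]^n$ at pairwise Euclidean distance more than $\alpha\sqrt n$, where $0<\alpha\le1$. Any two of them make different decisions at more than $\alpha^2n$ sample points.

Draw $m:=\lceil2\alpha^{-2}\ln P\rceil\le3\alpha^{-2}\ln P$ sample points independently and uniformly. The probability that some two of the models agree on all of them is at most $\binom P2e^{-\alpha^2m}<1$. Hence $P\le\Pi_k(m)$, and Corollary 1 gives

$$\ln P\le K+k\ln\frac{6k}{\alpha^2}+k\ln\frac{\ln P}{2k}\le K+k\ln\frac{6k}{\alpha^2}+\frac{\ln P}2.$$

Dudley's entropy integral now yields

$$\hat{\mathfrak R}^n_{\rm SPO}(\mathcal H)\le\frac{12}{\sqrt n}\int_0^1\sqrt{2K+2k\ln(6k/\alpha^2)}\,d\alpha\le C\lambda\sqrt{\frac{ks}n}.$$

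We used only that the loss at each sample point is a $[0,1]$-valued function of the decision, so the bound also holds for general objectives. Empirical risk minimization gives the bounds on the excess risk. ∎

### A.2. Proof of Proposition 1

Let $H$ be a large integer, and let $O(\cdot)$ hide constants that depend on $k$. For a finite family of affine functions, the *active set* at a point consists of the members attaining the maximum. By induction on $k=1,2,4,\dots$, we construct $k$ families on $\mathbb R^k$ with three properties.

1. Every active set has size $O(1)$.
2. Each family has $O(H^k)$ active sets in total, and $O(H^{2j})$ on any $j$-dimensional affine subspace.
3. There are at least $H^{(k\log k)/4}$ *test points* at which all $k$ active sets are singletons, and different test points give different tuples of active sets.

For $k=1$, take the zero function. Now let $k\ge2$.

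First choose a set $Z$ of $M=\lceil H^{k/4}\rceil$ points of $\{1,\dots,H\}^k$ with at most $k+2$ in any affine subspace of dimension $k/2$. Independent uniform points work with high probability. Indeed, two coincide with probability at most $M^2H^{-k}=o(1)$. Such a subspace contains at most $H^{k/2}$ grid points. So the probability that the affine hull of some $k/2+1$ points contains $k/2+2$ others is at most $M^{k+3}H^{-k(k+4)/4}=o(1)$.

By compactness, we can fix $\epsilon\in(0,1/4)$ such that every such subspace meets at most $k+2$ of the disjoint balls $B_z:=\{\theta:\|\theta-z\|_1\le2\epsilon\}$, $z\in Z$.

Let $g(\theta):=\sum_{l=1}^k\sum_{h=1}^H|\theta_l-h|$. For $z\in Z$, let $g_z$ be the affine function equal to $g(\theta)-\|\theta-z\|_1$ near $z$. By convexity, $g(\theta)\ge g_z(\theta)+\|\theta-z\|_1$ everywhere, with equality on $B_z$.

Take any of the $k/2$ families $\mathcal A'$ on $\mathbb R^{k/2}$, and let $\pi$ be the projection onto either the first or the last $k/2$ coordinates. For each of these $k$ choices, form the family consisting of the affine pieces of $g$ and the functions

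$$g_z(\theta)+\epsilon+\delta\,a\big(\pi(\theta-z)/\rho\big),\qquad z\in Z,\ a\in\mathcal A'.\tag{4}$$

The new test points are $z+\rho(\theta',\theta'')$, where $z\in Z$ and $\theta',\theta''$ are old test points. Choose $\rho>0$ so that each is within $\ell_1$-distance $\epsilon/2$ of its $z$. Then choose $\delta>0$ so that the last term of (4) is everywhere at most $(\epsilon+\|\theta-z\|_1)/4$ in absolute value.

The functions (4) attached to $z$ are then below $g$ outside $B_z$, and above $g$ within distance $\epsilon/2$ of $z$. An active set in $B_z$ consists of some of the $2^k$ pieces of $g$ at $z$ and possibly a copy of an active set of $\mathcal A'$. Outside the balls, at most $2^k$ pieces of $g$ are active. This gives property 1.

Outside the balls, (F4) gives $O(H^j)$ active sets on a $j$-dimensional affine subspace. The total number of active sets is thus $O(H^k+MH^{k/2})=O(H^k)$, which proves property 2 for $j\ge k/2$. For smaller $j$, the subspace meets $O(1)$ balls, and each contributes $O(H^{2j})$ active sets. Property 3 holds because $M\cdot H^{(k/4)\log(k/2)}\ge H^{(k\log k)/4}$. This completes the induction.

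Now replace each function $v^T\theta+v_0$ by the linear form $v^T\theta+v_0\tau$ on $\mathbb R^{k+1}$. Add to each family the $2k$ forms $R'(\pm\theta_l-R\tau)$, where $R$ exceeds the $\ell_\infty$-norm of every test point. For large $R'$, these forms are inactive at the test points $(\theta,1)$, and no other form is active at a nonzero point with $\tau\le0$.

Let $Q_i$ be the convex hull of the negated coefficient vectors of the $i$-th family. Every shadow of $Q_i$ in $\mathbb R^j$ has $O(H^{2j})$ faces, and each proper face has $O(1)$ vertices. So the shadow has at most $H^{3j}$ flags when $H$ is large. By property 3, the sum of the $Q_i$ has at least $H^{(k\log k)/4}$ vertices. Take $t=3\log H$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 4

Let $\beta:=\min\{1/2,\sqrt{V/(8n)}\}$. For $y\in\{0,1\}^V$, define a distribution $\mathcal D_y$ as follows. Draw $a$ uniformly from $\{1,\dots,V\}$, and draw a bit $z$ that equals $y_a$ with probability $(1+\beta)/2$. The feature is $x_a$ and the loss is $|h_a(w)-z|$. If $S$ is a 0/1 polytope and $h_a(w)=w_l$, then $w_l$ takes both values on $\mathfrak S$, and this is the SPO loss of the cost vector $(1-2z)e_l$.

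Let $u_a\in[0,1]$ be the mean of $h_a$ under the learner's decision at $x_a$. The learner's risk is

$$\frac{1-\beta}2+\frac\beta V\sum_{a=1}^V|u_a-y_a|,$$

while some model in $\mathcal H$ has risk $(1-\beta)/2$.

If $y$ and $y'$ differ only in position $a$, the laws of the sample have Kullback–Leibler divergence at most

$$\frac nV\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{4n\beta^2}V\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E_y|u_a-y_a|+\mathbb E_{y'}|u_a-y'_a|\ge1/2$. Averaging over $y$ and $a$, the excess risk under some $\mathcal D_y$ is at least $\beta/4\ge\frac1{12}\min\{1,\sqrt{V/n}\}$. ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Corollary 3

Decisions depend only on the projections of the columns of $B$ onto $L(S)$. The upper bound is therefore Theorem 1(a) with $k=pD$.

For the lower bound, we first find $A\in\mathbb R^{d\times2}$ whose range exposes $D$ edges of $S$ with linearly independent directions. If $D=1$, take $A=0$. Otherwise, call an affine map $\pi:\mathbb R^d\to\mathbb R^2$ *regular* if it is injective on $\mathfrak S$ and on every two-dimensional face of $S$. Almost every map is regular. Let $W$ be the affine hull of the extreme points that map to vertices of the polygon $\pi(S)$, and choose a regular $\pi$ that maximizes $\dim W$.

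Suppose that $S\not\subseteq W$. Take an affine function $u$ that vanishes on $W$ but not on $S$. Take $z\in\mathbb R^2$ parallel to no line joining two points of $\pi(\mathfrak S)$, and set $\pi_\tau(w):=\pi(w)+\tau u(w)z$. As $\tau$ grows, the images of the extreme points with $u\ne0$ move along lines that miss the vertices of $\pi(S)$. The other images stay fixed.

Let $\tau_0\ge0$ be the last time at which all images lie in $\pi(S)$. At this time each vertex of $\pi(S)$ still has a unique preimage. For $\tau$ slightly larger, these preimages therefore still map to vertices, and some extreme point outside $W$ also maps to a vertex. Since $\pi_\tau$ is regular for all but finitely many $\tau$, this contradicts maximality.

Hence $S\subseteq W$. By regularity, the edges of the polygon are images of edges of $S$. These form a cycle whose vertices affinely span $S$, so their directions span $L(S)$. Let $A^T$ be the linear part of $\pi$. Choose $D$ of these edges with independent directions, exposed by $Ay_1,\dots,Ay_D$.

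Consider the features $x_{a,l}:=(y_a,e_l)\in\mathbb R^2\times\mathbb R^{p-2}$ and the matrices $B=(A,\epsilon B')$. By (F1), for small $\epsilon$ the decision at $x_{a,l}$ is the endpoint of the $a$-th edge that is cheaper under the $l$-th column of $B'$. Since the edge directions are independent, all $2^{(p-2)D}$ choices of endpoints occur. The two endpoints of each edge differ in some coordinate, so Lemma 4 applies with $V=(p-2)D$. ∎
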